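# A short proof of the smoothness of the metric projection onto nonconvex bodies in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Correa, Salas and Thibault proved that the metric projection onto a prox-regular closed body with $\mathcal C^{p+1}$ boundary ($p\ge1$) in a Hilbert space is of class $\mathcal C^p$ near the open normal rays, truncated at the radius of prox-regularity. They also proved that the distance function is of class $\mathcal C^{p+1}$ there. We give a short proof of their theorem, based on one elementary inequality and one application of the Implicit Function Theorem. Only the definition of prox-regularity is used. The argument is pointwise and works in any codimension: if $x$ is a nearest point to $w$ in a set $M$ which is a $\mathcal C^{p+1}$-submanifold at $x$, then the projection onto $M$ is well defined and of class $\mathcal C^p$ near $x+\theta(w-x)$ for every $\theta\in[0,1[$.

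*Keywords:* Metric projection; Distance function; Prox-regular set; Submanifold; Quadratic growth

## 1. Introduction

In 2018, R. Correa, D. Salas and L. Thibault [5, Theorem 2.4] extended to nonconvex sets a theorem of R. B. Holmes [10] on convex bodies. They considered a closed set $S$ of a Hilbert space, a point $x_0\in\operatorname{bd}S$ and an integer $p\ge1$ such that

(i) near $x_0$, the set $S$ is a closed body whose boundary is a $\mathcal C^{p+1}$-submanifold, and

(ii) $S$ is $r$-prox-regular at $x_0$.

Their conclusion is that the metric projection $P_S$ is of class $\mathcal C^p$, and the distance function $d_S$ of class $\mathcal C^{p+1}$, near the open normal segment of length $r$ issued from $x_0$. The proof has four stages:

1. The body is written locally as an epigraph, and prox-regularity is transferred to that epigraph.
2. The Implicit Function Theorem is applied $p$ times to an equation containing $d_S$. The initial differentiability of $d_S$ comes from the theory of prox-regular sets [12,13].
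3. A curvature estimate gives the conclusion up to distance $r/2$.
4. The distance $r$ is reached by induction over enlargements $\{d_S\le\lambda\}$, each of which must be shown to be locally a prox-regular body with smooth boundary.

The aim of this note is to prove the same theorem without any of these stages. Suppose that $0$ is a nearest point to $w$ in a set $M$, and let $u=\theta w$ with $0\le\theta<1$. Expanding squares gives
$$\|v-y\|^2-\|v\|^2\ \ge\ (1-\theta)\|y\|^2-2\|v-u\|\,\|y\|\qquad\text{for all } y\in M \text{ and all } v .$$
We use this inequality twice. For $v=u$, it says that the squared distance from $u$ has a nondegenerate minimum in any smooth chart of $M$ at $0$. For $v$ near $u$, it says that points outside the chart cannot be nearest to $v$. Existence, uniqueness and smoothness of the projection then follow together.

The ingredients are classical. Quadratic growth and the differentiation of optimality conditions are standard in perturbation analysis [3], and Shapiro [18] studied metric projections from that viewpoint. Abatzoglou [1] examined when a critical point of the distance to a $\mathcal C^2$-manifold in a Hilbert space is a global minimizer. Smoothness close to a submanifold of $\mathbb R^n$ is proved by Foote [9] and by Poly and Raby [14], and the gradient formula that gains one derivative for the distance goes back to Federer [8].

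Three lines of work are closest to ours.

- Dudek and Holly [7] and Leobacher and Steinicke [11] prove, for submanifolds of $\mathbb R^n$, smoothness on the largest open set where nearest points are unique. The proof in [11] uses the normal bundle, the eigenvalues of the shape operator and Brouwer's theorem.
- Arnal, Cohen-Steiner and Divol [2, Lemma 3.1 and Section 4] identify quadratic growth with positivity of the Hessian in a chart, and deduce regularity of local projections. They work with compact submanifolds of $\mathbb R^n$.
- Salas [15, Proposition 3.2 and Theorem 5.3] works in Hilbert spaces, near points of the submanifold, and takes the existence and continuity of the projection from the theory of prox-regularity. In [15, Proposition 4.2(iv)] he treats a particular curve, near one of its points, by the scheme used here: solve the critical point equation, then localize the minimizers.

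What we add is the observation that the inequality above makes this scheme work along the whole normal segment, in any dimension, with no compactness and no prior information on the projection.

Section 2 contains the definitions and the statement to be proved. Section 3 gives two elementary facts about boundaries. The proof is in Section 4, and Section 5 applies it to submanifolds. Section 6 collects some comments.

## 2. Notation and problem formulation

Throughout, $X$ is a real Hilbert space, $p\geq1$ is an integer, and $B(x,\delta)$ is the open ball of center $x$ and radius $\delta$. For a nonempty set $S\subseteq X$ we put
$$d_S(v)=\inf_{y\in S}\|v-y\|,\qquad \operatorname{Proj}_S(v)=\{y\in S:\|v-y\|=d_S(v)\}.$$
When $\operatorname{Proj}_S(v)$ has exactly one element, we denote it by $P_S(v)$ and say that $P_S$ is *well defined* at $v$. The *proximal normal cone* at $x\in S$ is
$$N^P(S;x)=\{\zeta\in X:\ x\in\operatorname{Proj}_S(x+t\zeta)\text{ for some }t>0\}.$$

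A set $M$ is a *$\mathcal C^k$-submanifold at* $x\in M$ if there are a closed subspace $Z$ of $X$ and a $\mathcal C^k$-diffeomorphism $\varphi$, from an open neighborhood $O$ of $x$ onto an open subset of $X$, such that
$$\varphi(x)=0,\qquad \varphi(O\cap M)=\varphi(O)\cap Z .$$
We call $(O,\varphi,Z)$ a *chart* of $M$ at $x$. Translating $\varphi$ gives a chart at every other point of $O\cap M$.

A closed set $S$ is a *closed body near* $x_0\in\operatorname{bd}S$ if, for some open connected neighborhood $U$ of $x_0$, the set $U\cap\operatorname{int}S$ is connected and $U\cap S=U\cap\overline{\operatorname{int}S}$.

**Definition 2.1.** Let $r\in\,]0,+\infty]$ and $\alpha>0$. A closed set $S$ is *$(r,\alpha)$-prox-regular at* $x_0\in S$ if
$$x\in\operatorname{Proj}_S(x+s\zeta)\quad\text{for every real }s\in[0,r] \tag{1}$$
whenever $x\in S\cap B(x_0,\alpha)$, $\zeta\in N^P(S;x)$ and $\|\zeta\|\le1$. It is *$r$-prox-regular at* $x_0$ if this holds for some $\alpha>0$.

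As in [5], we write
$$\mathcal W_S(x_0,r,\alpha)=\{u\in X:\ \operatorname{Proj}_S(u)\cap B(x_0,\alpha)\neq\emptyset,\ d_S(u)<r\}.$$
When $N^P(S;x_0)=\mathbb R_+\nu$ for a unit vector $\nu$, we also write
$$\operatorname{Ray}_{x_0,r}(S)=\{x_0+t\nu:\ 0<t<r\}.$$

Beyond elementary differential calculus, we use only the following two textbook results (see [6, Section 10.2] and [4, Corollary 5.8]). In both, $Z$ is a Hilbert space.

**Theorem 2.2** (Implicit Function Theorem). *Let $G$ be a $Z$-valued mapping of class $\mathcal C^p$ near $(u,0)\in X\times Z$. If $G(u,0)=0$ and $D_zG(u,0)$ is an isomorphism of $Z$, then there is a $Z$-valued mapping $g$ of class $\mathcal C^p$ near $u$ such that $g(u)=0$ and $G(v,g(v))=0$ for all $v$ near $u$.*

**Theorem 2.3** (Lax–Milgram). *A continuous linear operator $H:Z\to Z$ satisfying $\langle Hh,h\rangle\ge c\|h\|^2$ for some $c>0$ and all $h\in Z$ is an isomorphism.*

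We abbreviate the last inequality as $H\succeq c\,\mathrm{id}$. The result to be proved is the following.

**Theorem 2.4** (Correa, Salas and Thibault [5]). *Let $S\subseteq X$ be a closed set which is a closed body near $x_0\in\operatorname{bd}S$. Let $r\in\,]0,+\infty]$ and $\alpha>0$. Suppose that $B(x_0,\alpha)\cap\operatorname{bd}S$ is a $\mathcal C^{p+1}$-submanifold and that $S$ is $r$-prox-regular at $x_0$. Then, on some open neighborhood $V$ of $\operatorname{Ray}_{x_0,r}(S)$,*

- *$d_S$ is of class $\mathcal C^{p+1}$;*
- *$P_S$ is well defined and of class $\mathcal C^p$.*

*If moreover $S$ is $(r,\alpha)$-prox-regular at $x_0$, then $\mathcal W_S(x_0,r,\alpha)\setminus S$ is open and both conclusions hold on it.*

## 3. Two properties of boundaries

The first property allows us to replace a set by its boundary.

**Lemma 3.1.** *Let $S$ be nonempty and closed, and let $v\notin S$. Then $d_S(v)=d_{\operatorname{bd}S}(v)$ and $\operatorname{Proj}_S(v)=\operatorname{Proj}_{\operatorname{bd}S}(v)$.*

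**Proof.** We have $\operatorname{bd}S\subseteq S$. For any $y\in\operatorname{int}S$, the segment $[v,y]$ meets $\operatorname{bd}S$ by connectedness, at a point strictly closer to $v$ than $y$. $\square$

The second property only confirms that the notation $\operatorname{Ray}_{x_0,r}(S)$ makes sense in Theorem 2.4. It plays no role in the proof of smoothness.

**Proposition 3.2.** *Let $S$ be closed and $x_0\in\operatorname{bd}S\cap\overline{\operatorname{int}S}$. If $\operatorname{bd}S$ is a $\mathcal C^2$-submanifold at $x_0$, then $N^P(S;x_0)$ is a half-line.*

**Proof.** Take a chart $(O,\varphi,Z)$ of $\operatorname{bd}S$ at $x_0$ such that $\varphi(O)$ is a ball. The nonempty open sets $A=\varphi(O\cap\operatorname{int}S)$ and $C=\varphi(O\setminus S)$ partition $\varphi(O)\setminus Z$. So every segment from $a\in A$ to $c\in C$ meets $Z$, which means that the components of $a$ and $c$ in $Z^\perp$ point in opposite directions. Hence there is a unit vector $e\in Z^\perp$ such that these components are negative multiples of $e$ on $A$ and positive multiples of $e$ on $C$. With $\gamma=\langle e,\varphi(\cdot)\rangle$, we get
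$$S\cap O=\{\gamma\le0\},\qquad \gamma(x_0)=0,\qquad n:=\nabla\gamma(x_0)=D\varphi(x_0)^*e\ne0 .$$

Expanding squares shows that $\zeta\in N^P(S;x_0)$ if and only if, for some $\sigma>0$,
$$\langle\zeta,y-x_0\rangle\le\sigma\|y-x_0\|^2\quad\text{for all }y\in S. \tag{2}$$
For $\zeta=n$, this holds near $x_0$ by Taylor's formula for $\gamma$. After increasing $\sigma$, it holds on the rest of $S$ by the Cauchy–Schwarz inequality. Conversely, let $\zeta$ satisfy (2). If $\langle n,h\rangle<0$, then $x_0+th\in S$ for small $t>0$, and (2) yields $\langle\zeta,h\rangle\le0$. Therefore $\zeta\in\mathbb R_+n$. $\square$

## 4. Smoothness of the projection onto nonconvex bodies

All the work is done in the next theorem.

**Theorem 4.1.** *Let $M\subseteq X$ be a $\mathcal C^{p+1}$-submanifold at $x\in M$, and let $w\in X$ satisfy $x\in\operatorname{Proj}_M(w)$. Then every point $u=x+\theta(w-x)$ with $0\le\theta<1$ has an open neighborhood $U$ on which*

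(a) *$P_M$ is well defined and of class $\mathcal C^p$;*

(b) *$d_M^2$ is of class $\mathcal C^{p+1}$.*

**Proof.** By translation we may assume $x=0$, so that $u=\theta w$. Put $\kappa=1-\theta>0$. For $y\in M$, the inequality $\|w-y\|\ge\|w\|$ reads $2\langle w,y\rangle\le\|y\|^2$, so $2\langle u,y\rangle\le\theta\|y\|^2$. Consequently, for all $v\in X$ and $y\in M$,
$$\|v-y\|^2-\|v\|^2=\|y\|^2-2\langle u,y\rangle-2\langle v-u,y\rangle\ \ge\ \kappa\|y\|^2-2\|v-u\|\,\|y\|. \tag{3}$$

*Minimization in a chart.* Let $(O,\varphi,Z)$ be a chart of $M$ at $0$, and let $\psi$ be the restriction of $\varphi^{-1}$ to $Z\cap\varphi(O)$. Consider the $\mathcal C^{p+1}$ function
$$f(v,z)=\|v-\psi(z)\|^2 .$$
Since $\varphi$ is Lipschitz near $0$, there is $L>0$ with $\|z\|\le L\|\psi(z)\|$ for all small $z\in Z$. Put $c=\kappa/L^2$. By (3) with $v=u$, the function $f(u,\cdot)-c\|\cdot\|^2$ has a local minimum at $0$. Hence
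$$\nabla_zf(u,0)=0,\qquad \nabla_z^2f(u,0)\succeq2c\,\mathrm{id}.$$
By continuity, $\nabla^2_zf\succeq c\,\mathrm{id}$ on $U\times Q$, for some open neighborhood $U$ of $u$ and some open ball $Q\subseteq Z\cap\varphi(O)$ of $Z$ centered at $0$. In particular, $f(v,\cdot)$ is strictly convex on $Q$ for each $v\in U$.

By Theorem 2.3, we may apply Theorem 2.2 to the $\mathcal C^p$ mapping $\nabla_zf$. After shrinking $U$, we obtain a $\mathcal C^p$ mapping $g:U\to Q$ with $g(u)=0$ and
$$\nabla_zf(v,g(v))=0\quad\text{for all }v\in U. \tag{4}$$
A critical point of a strictly convex function is its unique minimizer. Thus $\psi(g(v))$ is the unique nearest point to $v$ in $\psi(Q)$.

*Points outside the chart.* The set $\psi(Q)$ is a neighborhood of $0$ in $M$, so it contains $M\cap B(0,\delta)$ for some $\delta>0$. Shrink $U$ so that $U\subseteq B(u,\kappa\delta/2)$. If $v\in U$ and $y\in M\setminus\psi(Q)$, then $\|y\|\ge\delta$, and the right-hand side of (3) is positive. Since $0\in\psi(Q)$, this gives
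$$\|v-y\|>\|v\|\ge\|v-\psi(g(v))\| .$$
Therefore $P_M=\psi\circ g$ on $U$, which proves (a).

Finally, $d_M^2(v)=f(v,g(v))$ on $U$. By the chain rule and (4),
$$\nabla d_M^2(v)=\nabla_vf(v,g(v))=2\,(v-P_M(v)).$$
This gradient is of class $\mathcal C^p$, which proves (b). $\square$

**Remark 4.2.** Put $J=D\psi(0)$, an isomorphism from $Z$ onto the tangent space $T_xM$, and $H=\nabla_z^2f(u,0)$. Differentiating (4) at $u$ gives $H\,Dg(u)=2J^*$, so
$$DP_M(u)=2JH^{-1}J^*.$$
Hence $DP_M(u)$ vanishes on $(T_xM)^\perp$ and restricts to an isomorphism of $T_xM$. For bodies, this invertibility is stated in [5, Proposition 4.5] up to distance $r/2$.

**Corollary 4.3.** *Let $S$ be closed, $w\notin S$ and $x\in\operatorname{Proj}_S(w)$. If $\operatorname{bd}S$ is a $\mathcal C^{p+1}$-submanifold at $x$, then near every point of the open segment $]x,w[$ the mapping $P_S$ is well defined and of class $\mathcal C^p$, and $d_S$ is of class $\mathcal C^{p+1}$.*

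**Proof.** A point $u\in\,]x,w[$ lies in the open set $X\setminus S$, because $\|w-u\|<d_S(w)$. By Lemma 3.1, Theorem 4.1 applies to $M=\operatorname{bd}S$, and near $u$ we have $P_S=P_M$ and $d_S=(d_M^2)^{1/2}>0$. $\square$

**Proof of Theorem 2.4.** In each of the two assertions, the points to be considered have the form
$$u=x+t\nu,\qquad 0<t<r,$$
where $x\in B(x_0,\alpha)\cap\operatorname{bd}S$ and $\nu$ is a unit vector such that (1) holds with $\zeta=\nu$. For $u\in\operatorname{Ray}_{x_0,r}(S)$, this is true with $x=x_0$. For $u\in\mathcal W_S(x_0,r,\alpha)\setminus S$, take $x\in\operatorname{Proj}_S(u)\cap B(x_0,\alpha)$, $t=d_S(u)$ and $\nu=(u-x)/t\in N^P(S;x)$.

Choose $s\in\,]t,r[$ and put $w=x+s\nu$. By (1), $x\in\operatorname{Proj}_S(w)$, and in particular $w\notin S$. Since $u\in\,]x,w[$, Corollary 4.3 gives both conclusions on an open neighborhood of $u$.

For the first assertion, let $V$ be the union of these neighborhoods along the ray. For the second, it remains to note that the conditions $P_S(v)\in B(x_0,\alpha)$ and $0<d_S(v)<r$ persist for $v$ near $u$ by continuity. So $\mathcal W_S(x_0,r,\alpha)\setminus S$ is open. $\square$

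The version with a variable radius [5, Corollary 4.6] is obtained in the same way.

**Corollary 4.4.** *Let $S$ be closed, with $\operatorname{bd}S$ a $\mathcal C^{p+1}$-submanifold. Let $\rho:S\to\,]0,+\infty]$ be such that (1) holds with $r=\rho(x)$ for every $x\in S$ and every $\zeta\in N^P(S;x)$ with $\|\zeta\|\le1$. If $u\notin S$ has a nearest point $x\in S$ with $d_S(u)<\rho(x)$, then near $u$ the mapping $P_S$ is well defined and of class $\mathcal C^p$, and $d_S$ is of class $\mathcal C^{p+1}$.*

**Proof.** Apply Corollary 4.3 to $w=x+s(u-x)/d_S(u)$, where $d_S(u)<s<\rho(x)$. $\square$

A closed convex set satisfies (1) with $r=+\infty$, so Theorem 2.4 also contains Holmes' theorem for convex bodies.

## 5. Smoothness of the projection onto submanifolds

Theorem 4.1 places no restriction on the codimension, so submanifolds need no separate argument. The choice $w=x$ shows that, near any point where $M$ is a $\mathcal C^{p+1}$-submanifold, $P_M$ is of class $\mathcal C^p$ and $d_M^2$ is of class $\mathcal C^{p+1}$. This is the Hilbert space form [5, Theorem 5.1] of the result of Poly and Raby. The next statement contains [5, Theorem 5.3], as one sees by taking $\alpha$ small.

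**Theorem 5.1.** *Let $M$ be a closed set which is $(r,\alpha)$-prox-regular at $m_0\in M$ and is a $\mathcal C^{p+1}$-submanifold at every point of $M\cap B(m_0,\alpha)$. Then $\mathcal W_M(m_0,r,\alpha)$ is open, and on this set*

- *$d_M^2$ is of class $\mathcal C^{p+1}$;*
- *$P_M$ is well defined and of class $\mathcal C^p$.*

**Proof.** Let $u\in\mathcal W_M(m_0,r,\alpha)$ and $x\in\operatorname{Proj}_M(u)\cap B(m_0,\alpha)$. If $u=x$, put $w=x$. Otherwise, put $w=x+s(u-x)/d_M(u)$ with $d_M(u)<s<r$. In both cases $x\in\operatorname{Proj}_M(w)$, and Theorem 4.1 applies at $u$. Openness follows from the continuity of $P_M$ and $d_M$ near $u$. $\square$

## 6. Final comments

The hypothesis of Theorem 4.1 involves a single normal segment, so its admissible length may depend on the direction. An improvement of this kind is proposed in [5, Section 6], with the unit circle of $\mathbb R^2$ as the motivating example. For the circle, Theorem 4.1 gives smoothness at every $u\neq0$: take $x=u/\|u\|$, with $w=0$ if $\|u\|\le1$ and $w=2u-x$ otherwise. The center of the circle shows that the value $\theta=1$ cannot be allowed.

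We have not addressed the converse problem of recovering the smoothness of a set from that of its projection or distance function. For this we refer to Salas and Thibault [16,17] and to Salas [15]. The subject is surveyed in [19, Chapter 17]. The comparisons of proofs in Section 1 are based on the texts of [2,5,11,15]; we have not been able to consult [16,17,19].
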